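# Spectral Learning of Separable Latent-Variable PCFGs with Guarantees for Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give spectral estimators for latent-variable PCFGs (L-PCFGs) whose guarantees hold for all trees at once. We assume that the training trees come from an L-PCFG, and that a singular value condition and a second-moment bound on tree size hold with known constants. Rule probabilities may be zero. In polynomial time we find tensors that, once normalized, define exactly the distribution of an L-PCFG with the true number of hidden states. This distribution gives every tree at least $1-\epsilon$ times its true probability. A second polynomial-time step, whose output need not be a grammar, attains the optimal rates for this guarantee and for $\ell_1$ error. These rates do not involve the singular value, and apply once the sample size passes a polynomial threshold. Two-sided relative error, in contrast, can require exponentially many examples.

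## 1 Introduction

Latent-variable models are usually trained with the EM algorithm, which can stop at a poor local optimum. Spectral methods avoid this difficulty under a separability condition: the relevant singular values of certain moment matrices must be at least $\sigma$. Hsu et al. (2009) gave such a method for hidden Markov models, and Cohen et al. (2012) gave one for L-PCFGs.

These methods lose two attractive properties of maximum likelihood. First, the output is a set of signed tensors, which can give trees negative "probabilities". Second, the error bounds are inflated by powers of $1/\sigma$ at every sample size.

Parsing also makes a demand of its own. Any one long sentence is very improbable, so a small additive error says little about its trees. Cohen et al. (2012) therefore sought a bound on the *ratio* of estimated to true probability, for every tree.

This paper addresses all three issues, assuming only separability and a second-moment bound on tree size. The first algorithm adds one rank-one back-off tensor to each estimated rule tensor. In the unknown basis of hidden states, this tensor is positive and dominates the estimation error entry by entry. The sum is then a non-negative grammar lying above the true one, although the algorithm never finds that basis.

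The results are as follows:

- *A true L-PCFG that covers every tree.* From polynomially many examples we compute tensors for an L-PCFG distribution $q$ with $q(t)\ge(1-\epsilon)p(t)$ for all trees $t$, of any size (theorems 1 and 2). We also obtain simultaneous confidence intervals for all marginals of all sentences.

- *Optimal rates.* Let $D$ be the number of parameters and $H$ the entropy of $p$. Beyond a polynomial threshold that does not depend on $\epsilon$, $O(D/\epsilon^2)$ examples give $\ell_1$ error $\epsilon$, and $O(D\min\{D,H+1\}/\epsilon^2)$ examples give the guarantee for every tree (theorem 3). The algorithm runs in polynomial time, but its output need not be an L-PCFG. Neither rate can be improved in general (section 7).

- *The cost of two-sided bounds.* For each grammar we determine, up to a polynomial, the number of examples needed for two-sided relative error on all trees with at most $N$ rules (theorem 5). It can be exponential in $N$ for a fixed separable grammar.

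## 2 Related Work

The tensor form and the observable representation used here are due to Cohen et al. (2012). Following Foster et al. (2012), their theorem 3 states a two-sided relative bound in terms of $\Lambda$, the smallest absolute entry of certain moments and inverse moment matrices. As printed, $\Lambda=0$ when there are two or more hidden states, because the SVD makes those matrices diagonal. The journal version (Cohen et al., 2014) proves an $\ell_1$ bound over trees of a given size. Hsu et al. (2009) prove an $\ell_1$ bound for HMMs, and a bound in KL divergence under a further positivity assumption.

Negative estimates are discussed by Cohen et al. (2013) and by Zhao and Poupart (2014). It is undecidable whether a signed automaton defines a distribution (Denis and Esposito, 2004). Known ways to obtain true probabilities use more structure, such as pivot features (Cohen and Collins, 2014) or full-rank transition and emission matrices (Mossel and Roch, 2006; Anandkumar et al., 2012). Bailly (2011) changes the model class instead.

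Two of our ingredients have earlier sources. A product of first moments appears in the heuristic smoothing scheme of Cohen et al. (2013), and adding noise to make a map positive is familiar in quantum information (Horodecki and Ekert, 2002). Our contribution is the entrywise domination and its consequences. Our second step is a form of the one-step estimator of Le Cam (1956); for asymptotic results in this spirit on HMMs, see Tran et al. (2016) and Mattila et al. (2017). Domination lets us prove a finite-sample bound that allows zero parameters.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and for the operator norm of a matrix. For positive definite $F$, $\|v\|_F=(v^\top Fv)^{1/2}$. The vector $e_h$ is a standard basis vector. Inequalities and absolute values of arrays are entrywise. Tensors are identified with multilinear forms.

The letter $c$ denotes a large enough absolute constant, and $O(\cdot)$ hides only absolute constants. Running times count arithmetic operations and feature evaluations, with SVDs taken to be exact.

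## 4 L-PCFGs: Basic Definitions

We are given a finite set of non-terminals and a set of $R\ge2$ skeletal rules. A rule $r$ has a left-hand side $a$ and children $b_1\ldots b_k$, where $k\in\{0,1,2\}$, and it may emit a word. The start symbol $S$ is never a child. This covers the rules $a\to b\,c$ and $a\to x$ of Cohen et al. (2012), with rules $S\to a$ for the root. It also covers HMMs that emit finite strings.

Non-terminal $a$ has $m_a$ hidden states, and $m_S=1$. A *tensor grammar* $X$ has a real entry $X^r(h,h_1,\ldots,h_k)$ for each rule and each choice of states for $a,b_1,\ldots,b_k$. We view $X$ as a vector in $\mathbb R^D$, where $D\le R\max_a m_a^3$.

A *tree* $t$ is a finite skeletal derivation from $S$, and $|t|$ is its number of rules. Its weight $w_X(t)$ is the product of the entries at its nodes, summed over all assignments of hidden states. Weights and span marginals are computed by the tensor inside-outside algorithm of Cohen et al. (2012).

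An *L-PCFG* is a tensor grammar $\theta\ge0$ whose entries sum to one for each left-hand side $(a,h)$, and whose derivations terminate with probability one. The states of two children need not be independent. We write $p=w_\theta$. The training data are independent trees from $p$, with the states unobserved.

For $T\sim p$, let $L=\mathbf E|T|$ and let $H$ be the entropy of $T$. Let $n_{a,h}$ be the expected number of nodes with label $a$ and state $h$.

**Condition 1** $\mathbf E|T|^2\le\nu^2$.

Each node $v$ divides a tree into an inside tree and an outside tree. Given feature functions map these to vectors $\phi_v$ and $\psi_v$ of norm at most one. At the root both features are the scalar $1$. Define
$$\Omega^a=\mathbf E\sum_{v\text{ labeled }a}\phi_v\psi_v^\top .$$

**Condition 2** For all $a$, the $m_a$'th largest singular value of $\Omega^a$ is at least $\sigma>0$.

This is the separability condition of Cohen et al. (2012), with the frequency of $a$ absorbed into $\Omega^a$. We sum over all nodes because choosing one node per tree introduces a weight $1/|T|$, which couples the inside and outside trees.

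The learner is given $\nu$ and $\sigma$. Note that $\sigma\le1\le L\le\nu$.

## 5 Backing Off in Tensor Form

Define the *back-off grammar* $\beta$ and the weights $p_s$ by
$$\beta^r(h,h_1,\ldots,h_k)=\prod_{i=1}^k n_{b_i,h_i},\qquad p_s=w_{\theta+s\beta}.$$
A back-off rule ignores the state of the parent. Each $p_s(t)$ is a polynomial in $s$ with non-negative coefficients, so it is non-decreasing and convex for $s\ge0$. Put
$$A=\nu^2/\sigma,\qquad W=R\nu^2,\qquad s_0=1/(18WA^2).$$

A small amount of back-off adds little mass:

**Lemma 1** *Under conditions 1 and 2, for $0\le s\le s_0$,*
$$\sum_t(1+\tfrac32Ws)^{|t|}\,p_s(t)\le1+9WLs\le\tfrac32 .$$
*Also $\sum_t|t|\,p_{s_0}(t)\le6L$. If $\theta\le X\le\theta+s_0\beta$, then $w_X/\sum_t w_X(t)$ is the distribution of an L-PCFG with the same rules and numbers of states.*

*Proof:* See section 10.1. □

Given invertible $m_a\times m_a$ matrices $G^a$ with $G^S=1$, define the linear change of basis
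$$[X]^r(h,h_1,\ldots,h_k)=X^r\big(G^ae_h,\,(G^{b_1})^{-\top}e_{h_1},\ldots,(G^{b_k})^{-\top}e_{h_k}\big).$$
The matrices cancel along each edge of a tree, so $w_{[X]}=w_X$. The next theorem requires only that a suitable basis exist.

**Theorem 1** *Assume conditions 1 and 2, and let $0<8\eta\le s_0$. Let $\hat C,\hat B$ be tensor grammars such that, for some change of basis,*
$$\beta/2\le[\hat B]\le2\beta,\qquad |[\hat C]-\theta|\le\eta\beta/2.\tag{1}$$
*Define $\hat p_x=w_{\hat C+x\hat B}$, $p^+=\hat p_\eta$ and $p^-=2\hat p_\eta-\hat p_{3\eta}$. Then:*

1. *$p^-(t)\le p(t)\le p^+(t)\le p_{4\eta}(t)$ for every tree $t$.*
2. *$\sum_t(p^+(t)-p^-(t))\le72WL\eta$.*
3. *$p^+/\sum_tp^+(t)$ is the distribution of an L-PCFG with the same rules and numbers of states as $\theta$.*

*Proof:* By (1), $|[\hat C]-\theta|\le\eta[\hat B]$. Hence, for $x\ge\eta$,
$$\theta+\tfrac12(x-\eta)\beta\le[\hat C+x\hat B]\le\theta+2(x+\eta)\beta.\tag{2}$$
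Weights are monotone in non-negative entries, so taking $x=\eta$ gives $p\le p^+\le p_{4\eta}$. Lemma 1 then gives part 3.

Let $Y=[\hat C+\eta\hat B]-\theta$, so that $0\le Y\le2\eta[\hat B]$. The function $x\mapsto w_{\theta+xY}(t)$ is convex on $x\ge0$. Therefore
$$p^+-p\le w_{\theta+2Y}-p^+\le\hat p_{3\eta}-p^+,$$
which says that $p^-\le p$.

Finally, $p^+-p^-=\hat p_{3\eta}-\hat p_\eta\le p_{8\eta}-p$ by (2). Summing and using lemma 1 gives part 2. □

## 6 Estimating the Tensor Model

### 6.1 Observable Representations

Besides $\Omega^a$, we use the following moments, where $v_1\ldots v_k$ are the children of $v$:
$$\bar\phi^a=\mathbf E\sum_{v\text{ labeled }a}\phi_v,\qquad \bar\psi^a=\mathbf E\sum_{v\text{ labeled }a}\psi_v,\qquad \Gamma^r=\mathbf E\sum_{v\text{ with rule }r}\psi_v\otimes\phi_{v_1}\otimes\cdots\otimes\phi_{v_k}.$$
Given matrices $U^a,V^a$ with $m_a$ orthonormal columns, put $\Sigma^a=(U^a)^\top\Omega^aV^a$ and
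$$C^r(y,y_1,\ldots,y_k)=\Gamma^r\big(V^a(\Sigma^a)^{-1}y,\;U^{b_1}y_1,\ldots,U^{b_k}y_k\big),\tag{3}$$
$$B^r(y,y_1,\ldots,y_k)=\big((\bar\psi^a)^\top V^a(\Sigma^a)^{-1}y\big)\prod_{i=1}^k(\bar\phi^{b_i})^\top U^{b_i}y_i.\tag{4}$$
Equation 3 is the usual observable representation. Section 10.2 shows that a single change of basis gives both $[C]=\theta$ and $[B]=\beta$.

### 6.2 Deriving Empirical Estimates

> **Inputs:** $M$ trees; $\sigma$, $\nu$, $\delta$.
>
> **(Step 1: Moments)** Split the trees into $\lceil8\log(1/\delta)\rceil$ equal groups. For each group, form the vector of all empirical moments. Select the vector that is the center of the smallest ball containing more than half of these vectors.
>
> **(Step 2: SVD)** Let $U^a,V^a$ hold the left and right singular vectors of $\hat\Omega^a$ with singular value above $\sigma/2$. Take $U^S=V^S=1$.
>
> **(Step 3: Tensors)** Compute $\hat C,\hat B$ from Eqs. 3 and 4, using the estimated moments.
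>
> **(Step 4: Back off)** Set $\rho=288\,\nu^2\sigma^{-2}\sqrt{\log(2/\delta)/M}$ and $\eta=8\rho/\sigma^2$. Return $p^+$ and $p^-$ as in theorem 1.

Figure 1: The spectral algorithm with back-off.

**Theorem 2** *Assume conditions 1 and 2, let $\epsilon,\delta\in(0,1)$, and let*
$$M\ge cR^2\log(2/\delta)\,\max\left\{\frac{\nu^{10}}{\sigma^8\epsilon^2},\ \frac{\nu^{16}}{\sigma^{12}}\right\}.$$
*The algorithm in figure 1 runs in polynomial time. With probability at least $1-\delta$:*

1. *$p^-(t)\le p(t)\le p^+(t)$ for every tree $t$, and $\sum_t(p^+(t)-p^-(t))\le\epsilon$.*
2. *$q=p^+/\sum_tp^+(t)$ is the distribution of an L-PCFG with $m_a$ states for each $a$, and $q(t)\ge(1-\epsilon)p(t)$ for every tree $t$.*

*Proof:* See section 10.2. □

Thus no tree, sentence or marginal receives a negative value under $p^+$. Since $p\le(1+\epsilon)q$, we also have $\mathrm{KL}(p\,\|\,q)\le\epsilon$. The normalizer lies in $[1,1+\epsilon]$ and cancels in parsing.

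The bounds can be summed over any set of trees. Two runs of the inside-outside algorithm therefore give an interval for each marginal of a sentence. These intervals are valid for all sentences at once, however the test sentences are chosen.

## 7 Attaining the Optimal Rates

The second algorithm uses a fixed amount of back-off. This gives a computable weight function $u$, of total mass at most $3/2$, that dominates both $p$ and a fixed multiple of the gradient of the model. We then take one least-squares step with weights $1/u$.

> **Inputs:** $2M$ trees; $\sigma$, $\nu$, $\delta$.
>
> **(Step 1: Envelope)** Run figure 1 on the first $M$ trees, with $\delta/4$ in place of $\delta$. Put
> $$\rho_0=\rho\sqrt M,\qquad s_1=\frac{s_0}{8\nu\log(2R)},\qquad u=\hat p_{3s_1}.$$
> Let $\mathcal T$ be the set of trees with at most $N=\lceil24A^2\log(2M)\rceil$ rules. Let $g(t)\in\mathbb R^D$ be the gradient of $X\mapsto w_X(t)$ at $\hat C$. Put $f=g/u$ on $\mathcal T$, and $f=0$ elsewhere.
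>
> **(Step 2: Simulation)** Define $F=\rho_0^{-2}I+\sum_t u\,ff^\top$ and $y=\sum_t\hat p_0f$. By sampling from $u$, find a symmetric $\hat F$ and a vector $\hat y$ such that
> $$\|\hat F-F\|\le1/(2\rho_0^2),\qquad\|\hat y-y\|\le1/(\rho_0\sqrt M).$$
>
> **(Step 3: Correction)** From the remaining trees $t_1\ldots t_M$, compute
> $$\hat\Delta=\hat F^{-1}\Big(\frac1M\sum_if(t_i)-\hat y\Big).$$
>
> **(Step 4: Output)** For $t\in\mathcal T$, define
> $$\omega(t)=u(t)/3+R^{-|t|}/2,\qquad\chi(t)=\min\{D,\log(1/\omega(t))\}+\log(8/\delta),$$
> $$\mathrm{rad}(t)=17\,\|g(t)\|_{\hat F^{-1}}\sqrt{\chi(t)/M}+u(t)/\sqrt M.$$
> On $\mathcal T$, return $\tilde p=\hat p_0+g^\top\hat\Delta$, $P^+=\min\{u,\tilde p+\mathrm{rad}\}$ and $P^-=\max\{0,\tilde p-\mathrm{rad}\}$. Off $\mathcal T$, return $\tilde p=P^-=0$ and $P^+=u$.

Figure 2: The corrected estimator.

**Theorem 3** *Assume conditions 1 and 2. There is an $M_0$, polynomial in $D$, $\nu$, $1/\sigma$ and $\log(2/\delta)$, such that the following holds for $M\ge M_0$. The algorithm in figure 2 runs in polynomial time, and its outputs can be evaluated on any tree in polynomial time. With probability at least $1-\delta$, we have $0\le P^-(t)\le p(t)\le P^+(t)$ for every tree $t$, and*
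$$\sum_t|\tilde p(t)-p(t)|=O\left(\sqrt{\frac{D+\log(2/\delta)}M}\right),\tag{5}$$
$$\sum_t\big(P^+(t)-P^-(t)\big)=O\left(\sqrt{\frac{D\,(\min\{D,H\}+\log(2/\delta))}M}\right).\tag{6}$$

*Proof:* See section 10.3. □

If $\epsilon$ is the sum in (6), then $q=P^+/\sum_tP^+(t)$ satisfies $q\ge(1-\epsilon)p$ everywhere. The estimate $\tilde p$ may be signed, and taking its positive part only improves (5). The features and the singular value affect $M_0$, but neither rate.

The order $D/\epsilon^2$ implied by (5) is already necessary for estimating one distribution over $D$ words. The rate in (6) is also tight:

**Theorem 4** *Let $J,k$ be positive integers with $Jk\ge32$, and let $0<\epsilon\le1/32$. There is a family of L-PCFGs with one state per non-terminal and*
$$D\le3Jk,\qquad H\le k+\log J,\qquad\sigma=1/J,\qquad\nu=k+1$$
*with the following property. Suppose that, for each member $p$, an estimator returns a distribution $q\ge(1-\epsilon)p$ with probability at least $1/2$. Then it uses $M\ge Jk^2/(2048\epsilon^2)$ examples.*

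*Proof:* See section 10.4. □

For $k\ge\log J$ and small $\epsilon$, this matches (6) up to an absolute constant.

## 8 Two-Sided Relative Error

Define
$$\kappa_N=\min\{\kappa\ge1/s_0:\ p_{1/\kappa}(t)\le2p(t)\text{ whenever }|t|\le N\},$$
with $\kappa_N=\infty$ if there is no such $\kappa$. This quantity is large when a little back-off doubles the weight of some tree.

**Theorem 5** *Assume conditions 1 and 2, and let $\epsilon,\delta\in(0,1)$.*

1. *If $M\ge c\,\nu^4\kappa_N^2\log(2/\delta)/(\sigma^8\epsilon^2)$, then with probability at least $1-\delta$ the algorithm in figure 1 gives $p(t)\le p^+(t)\le(1+\epsilon)p(t)$ whenever $|t|\le N$.*
2. *Let $cA^4/s_0\le\kappa<\kappa_N$. There is an L-PCFG distribution $p'$ with the same rules and numbers of states, satisfying the conditions with $2\nu$ and $\sigma/2$, for which the following holds. Suppose that, under each of $p$ and $p'$, an estimator has relative error at most $1/10$ on all trees with $|t|\le N$, with probability at least $2/3$. Then $M\ge\kappa/(27WL)$.*

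*Proof:* See section 10.5. □

If $\theta\ge\lambda\beta$ for some $\lambda>0$, then $p_s(t)\le(1+s/\lambda)^{|t|}p(t)$, so $\kappa_N\le\max\{1/s_0,\,2N/\lambda\}$. Strictly positive grammars therefore admit the kind of bound sought by Cohen et al. (2012). If some tree with at most $N$ rules has probability zero, then $\kappa_N=\infty$.

The cost can be exponential even when all trees have positive probability. Take a non-terminal $a$ whose state is chosen uniformly from $\{1,2\}$ at the root and never changes. Give the rules $a\to x\,a$, $a\to y\,a$ and $a\to z$ the probabilities $(\frac12,\frac14,\frac14)$ in state 1 and $(\frac14,\frac12,\frac14)$ in state 2. Indicators of a node's rule and of its parent's rule satisfy condition 2.

The tree for $x^ky^kz$ has probability $8^{-k}/4$. Backing off at the last $x$, from state 1 to state 2, contributes $2s\cdot4^{-k}/4$ to its weight under $p_s$, since $n_{a,2}=2$. Hence $\kappa_{2k+2}\ge2^k$.

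## 9 Discussion

Under conditions 1 and 2, a spectral estimate can be made into a true L-PCFG distribution without identifying the hidden states. After one further step, the choice of features affects only the sample size at which the optimal rate takes over.

The results have limits. They assume that the data come from an L-PCFG. The polynomials are large, and we have not optimized them. Theorem 2 represents its grammar by tensors and does not list the rule probabilities. We do not know whether a polynomial-time estimator can attain rate (5) while also defining an L-PCFG.

## 10 Proofs

We first record the standard factorization of the moments. Let column $h$ of $I^a$ be the mean of $\phi$ over inside trees generated from $(a,h)$. Let column $h$ of $J^a$ be the mean of $\psi$ over outside trees, each weighted by its probability with $(a,h)$ at the foot. These weights total $n_{a,h}$, and all columns have norm at most one.

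A tree with a marked node is a pair of an outside tree and an inside tree, and its weight factors given the state at that node. Writing $n_a=(n_{a,h})_h$, we obtain
$$\Omega^a=I^a\,\mathrm{diag}(n_a)(J^a)^\top,\qquad\bar\phi^a=I^an_a,\qquad\bar\psi^a=J^an_a,$$
$$\Gamma^r=\sum_{h,h_1,\ldots,h_k}n_{a,h}\,\theta^r(h,h_1,\ldots,h_k)\;J^ae_h\otimes I^{b_1}e_{h_1}\otimes\cdots\otimes I^{b_k}e_{h_k}.\tag{7}$$
Deleting the $h$'th rank-one term of $\Omega^a$ changes it by at most $n_{a,h}$ in norm, and leaves a matrix of rank less than $m_a$. Hence $n_{a,h}\ge\sigma$.

### 10.1 Proof of Lemma 1

Let $\ell_{a,h}$ be the expected size of a derivation from $(a,h)$. The sum $\sum n_{a,h}\ell_{a,h}$ is the expected total size of all inside trees of $T$, which is at most $\nu^2$. Thus $\ell_{a,h}\le A$.

For a tensor grammar $X$, define
$$\Phi_X(z)_{a,h}=\sum_{r\text{ with left-hand side }a}\ \sum_{h_1,\ldots,h_k}X^r(h,h_1,\ldots,h_k)\prod_iz_{b_i,h_i}.$$
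Put $\lambda=9Ws\le1/(2A^2)$ and $z=1+\lambda\ell\le3/2$. The expected total size of the children's derivations below $(a,h)$ is $\ell_{a,h}-1$. Expanding the product therefore gives
$$\Phi_\theta(z)\le1+\lambda(\ell-1)+\lambda^2A^2\le z-\lambda/2.$$
Since $\sum_hn_{b,h}\le\nu$, we also have $s\,\Phi_\beta(z)\le sR(3\nu/2)^2=\lambda/4$. It follows that
$$(1+\lambda/6)\,\Phi_{\theta+s\beta}(z)\le(1+\lambda/6)(z-\lambda/4)\le z.$$
By induction on height, the derivations from $(a,h)$ have total weight at most $z_{a,h}$ under the grammar $(1+\lambda/6)(\theta+s\beta)$. At $S$ this is the first claim.

For the second claim, take $s=s_0$. Use $(1+\lambda/6)^{|t|}\ge1+\lambda|t|/6$ and $\sum_tp_{s_0}(t)\ge1$.

For the last claim, let $Z_{a,h}$ be the total $X$-weight of the derivations from $(a,h)$. Then $1\le Z\le3/2$ and $Z=\Phi_X(Z)$. The entries
$$X^r(h,h_1,\ldots,h_k)\,\frac{\prod_iZ_{b_i,h_i}}{Z_{a,h}}$$
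are non-negative and sum to one for each $(a,h)$. They give tree $t$ the weight $w_X(t)/Z_{S,1}$, and these weights sum to one. This is the usual renormalization (Chi, 1999). □

### 10.2 Proof of Theorem 2

**Lemma 2** *Assume conditions 1 and 2, and suppose that $\rho\le1/5$ in figure 1. With probability at least $1-\delta$, the algorithm finds the correct $m_a$, and there is a change of basis for which (1) holds and $[C]=\theta$. Moreover $\|\hat C-C\|\le\rho$. Here $C$ is given by Eq. 3, with the true moments and the estimated $U^a,V^a$.*

*Proof:* Each node contributes a vector of norm at most 2 to the list of moments. A tree therefore contributes a vector with mean squared norm at most $4\nu^2$.

Let $M'$ be the group size, so that $M'\ge M/(16\log(2/\delta))$. By Chebyshev's inequality, each group mean is within $4\nu/\sqrt{M'}$ of the truth with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\delta$.

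On this event the selected ball has radius at most $8\nu/\sqrt{M'}$ and contains one of the accurate means. Its center therefore has error at most
$$12\nu/\sqrt{M'}\le\varepsilon_0:=48\nu\sqrt{\log(2/\delta)/M}.$$
This is the median-of-means argument (see Hsu and Sabato, 2016). Note that $\rho=6\nu\varepsilon_0/\sigma^2$, so $\varepsilon_0\le\sigma/4$.

By Weyl's inequality, step 2 keeps exactly $m_a$ singular vectors, and the singular values of $\hat\Sigma^a$ are at least $\sigma-\varepsilon_0$. Also $\|\hat\Sigma^a-\Sigma^a\|\le\varepsilon_0$. Both inverses therefore have norm at most $2/\sigma$, and they differ by at most $4\varepsilon_0/\sigma^2$.

Put $G^a=(U^a)^\top I^a$ and $K^a=(V^a)^\top J^a$. Dropping the index $a$, we have $\Sigma=G\,\mathrm{diag}(n)K^\top$. Hence $G$ is invertible and
$$K^\top\Sigma^{-1}G=\mathrm{diag}(n)^{-1},\qquad G^{-\top}=\Sigma^{-\top}K\,\mathrm{diag}(n).$$
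Substituting (7) into Eqs. 3 and 4 and using the first identity gives $[C]=\theta$ and $[B]=\beta$. In $[B]$ the parent factor is $1$, and the $i$'th child factor is $n_{b_i,h_i}$.

The second identity gives $\|G^{-\top}e_h\|\le2n_h/\sigma$, while $\|Ge_h\|\le1$. So every tensor grammar $X$ satisfies
$$|[X]|\le\frac{4\|X\|}{\sigma^2}\,\beta.\tag{8}$$
Since $\sum_r\|\Gamma^r\|\le\nu$, we have
$$\|\hat C-C\|\le2\varepsilon_0/\sigma+4\nu\varepsilon_0/\sigma^2\le\rho.$$
Together with (8), this gives the second part of (1).

In $[\hat B]$, the parent factor differs from $1$ by at most $2\varepsilon_0/\sigma+4\nu\varepsilon_0/\sigma^2\le\rho$, because $\|\bar\psi^a\|\le\nu$. Each child factor has relative error at most $2\varepsilon_0/\sigma\le\rho$. The first part of (1) follows from $(4/5)^3>1/2$ and $(6/5)^3<2$. □

The bound on $M$ in theorem 2 ensures that $8\eta\le s_0$ and $72W\nu\eta\le\epsilon$, and hence also that $\rho\le1/5$. Now apply lemma 2 and theorem 1. Since $\sum_tp^+(t)\le1+\epsilon$, we get $q\ge p/(1+\epsilon)\ge(1-\epsilon)p$. □

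### 10.3 Proof of Theorem 3

The number $\rho_0$ does not depend on $M$. Put
$$Q=\frac8{s_1\sigma^2},\qquad M_0=c\,(Q\rho_0)^4\,(D+\log(8/\delta)).$$
Since $R\le D$, this is polynomial in the stated quantities. For $M\ge M_0$ we have $\eta/s_1=Q\rho\le1$ and $(Q\rho)^2\le1/\sqrt M$. Condition on the event of lemma 2, and write $\Delta=C-\hat C$, so that $\|\Delta\|\le\rho$.

**Lemma 3** *The following hold:*

1. *$p\le p_{s_1}\le u$, $\ \sum_tu(t)\le3/2$, and $\sum_{t\notin\mathcal T}u(t)\le1/M$.*
2. *$\sum_t\omega(t)\le1$, and $\sum_tu(t)\log(1/\omega(t))\le H+8$.*
3. *On every tree, $|\hat p_0|\le u$ and $\|g\|\le Qu$. The remainder $\mathrm{rem}=p-\hat p_0-g^\top\Delta$ satisfies $|\mathrm{rem}|\le u/\sqrt M$.*

*Proof:* By (2), $p_{s_1}\le u\le p_{8s_1}\le p_{s_0}$; in particular $u>0$. Part 1 follows from lemma 1 and the choice of $N$, since $\frac32Ws_0=1/(12A^2)$.

Left-most derivations form a prefix-free code over the $R$ rules. Hence $\sum_tR^{-|t|}\le1$ and $\sum_t\omega(t)\le1$. By convexity, $u-p\le(8s_1/s_0)\,p_{s_0}$. Using $\omega\ge p/3$ and $\omega\ge(2R)^{-|t|}$,
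$$\sum_tu\log\frac1\omega\le\sum_tp\log\frac3p+\frac{8s_1}{s_0}\log(2R)\sum_t|t|\,p_{s_0}\le H+\log3+6.$$

For part 3, let $\|X\|\le1/Q$. Then $|[X]|\le s_1\beta/2$ by (8), and $|[\hat C]|\le\theta+s_1\beta/2$ by (1). Write $w_{\hat C+xX}(t)=\sum_j\alpha_jx^j$. Expanding in the hidden basis and taking absolute values term by term gives
$$\sum_j|\alpha_j|\le p_{s_1}(t)\le u(t).$$
Here $\alpha_0=\hat p_0(t)$ and $\alpha_1=g(t)^\top X$, which proves the first two bounds. Taking $X=\Delta/(Q\rho)$ and $x=Q\rho\le1$ gives $|\mathrm{rem}|\le(Q\rho)^2u\le u/\sqrt M$. □

*Running time.* The values $u(t)$, $\hat p_0(t)$ and $g(t)$ come from inside and outside passes over $t$.

For step 2, the iterates of $\Phi_{\hat C+3s_1\hat B}$ from zero give the total inside vectors for each height bound up to $N$. Place these vectors at the unexpanded nodes of a partial derivation. The result is the total $u$-weight of its completions of height at most $N$. Since $u>0$, ratios of these totals are probabilities. We can therefore sample rule by rule from $u$ restricted to height at most $N$, whose normalizer is known and at most $3/2$. A sample that exceeds $N$ rules is stopped and contributes zero.

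By lemma 3, $\|f\|\le Q$ and $|\hat p_0/u|\le1$. Hoeffding's inequality shows that polynomially many samples achieve step 2 with probability at least $1-\delta/4$. Condition on this event too. Since $F\succeq\rho_0^{-2}I$, we have $\hat F\succeq F/2$.

*Bias.* Let $\zeta=\frac1M\sum_if(t_i)-\sum_tpf$. Substituting $p=\hat p_0+g^\top\Delta+\mathrm{rem}$ gives
$$\hat F(\hat\Delta-\Delta)=\zeta+\zeta',\qquad\zeta'=(y-\hat y)+(F-\hat F)\Delta-\rho_0^{-2}\Delta+\sum_t\mathrm{rem}\cdot f.\tag{9}$$
We have $\|\cdot\|_{F^{-1}}\le\rho_0\|\cdot\|$. So the first three terms of $\zeta'$ have $F^{-1}$-norms at most $1/\sqrt M$, $1/(2\sqrt M)$ and $1/\sqrt M$. For the last term, Cauchy–Schwarz gives, for every $v$,
$$\Big|\sum_t\mathrm{rem}\cdot v^\top f\Big|\le\Big(\sum_t\frac{\mathrm{rem}^2}u\Big)^{1/2}\|v\|_F\le\sqrt{\frac3{2M}}\,\|v\|_F.$$
Hence $\|\zeta'\|_{F^{-1}}\le4/\sqrt M$.

*Sampling error.* Fix a vector $v$. Because $p\le u$, the variable $v^\top f(T)$ has second moment at most $\|v\|_F^2$. This is the step that removes $\sigma$ from the rate. Its absolute value is at most $Q\rho_0\|v\|_F$. By Bernstein's inequality, for $0<x\le M/(Q\rho_0)^2$,
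$$\Pr\big(|v^\top\zeta|>3\|v\|_F\sqrt{x/M}\big)\le2e^{-x}.\tag{10}$$

We use (10) twice, and the choice of $M_0$ permits both uses. First take a $\frac12$-net of the unit sphere of $\|\cdot\|_F$ with at most $5^D$ points. With probability at least $1-\delta/4$,
$$\|\zeta\|_{F^{-1}}\le8\sqrt{(D+\log(8/\delta))/M}.\tag{11}$$

Second, let $v_t=\hat F^{-1}g(t)$, which is independent of $t_1\ldots t_M$. For each $t\in\mathcal T$ with $\log(1/\omega(t))\le D$, apply (10) with $x=\chi(t)$. The failure probabilities sum to at most $\sum_t\omega(t)\delta/4\le\delta/4$. For the other trees use (11). Thus, for all $t\in\mathcal T$,
$$|v_t^\top\zeta|\le8\|v_t\|_F\sqrt{\chi(t)/M}.$$
The four events together have probability at least $1-\delta$.

*The intervals.* On $\mathcal T$, (9) gives $\tilde p(t)-p(t)=v_t^\top(\zeta+\zeta')-\mathrm{rem}(t)$. Also $\|v_t\|_F\le\sqrt2\,\|g(t)\|_{\hat F^{-1}}$ and $\chi(t)\ge1$. Since $12\sqrt2<17$, we get $|\tilde p-p|\le\mathrm{rad}$. As $0\le p\le u$, it follows that $P^-\le p\le P^+$ on all trees.

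*The two sums.* By Cauchy–Schwarz,
$$\sum_{t\in\mathcal T}\|g\|_{\hat F^{-1}}\sqrt\chi\le\Big(\sum_tu\,f^\top\hat F^{-1}f\Big)^{1/2}\Big(\sum_{t\in\mathcal T}u\chi\Big)^{1/2}.$$
The first sum on the right is at most $\mathrm{tr}(\hat F^{-1}F)\le2D$. The second is $O(\min\{D,H\}+\log(2/\delta))$ by lemma 3. The term $u/\sqrt M$ and the trees outside $\mathcal T$ contribute $O(1/\sqrt M)$. This proves (6).

Similarly,
$$\sum_{t\in\mathcal T}|g^\top(\hat\Delta-\Delta)|\le\sqrt{3/2}\;\|\hat\Delta-\Delta\|_F\le\sqrt6\,\|\zeta+\zeta'\|_{F^{-1}}.$$
The remainder and the trees outside $\mathcal T$ again contribute $O(1/\sqrt M)$. With (11), this proves (5). □

### 10.4 Proof of Theorem 4

Put $\gamma=8\epsilon/k\le1/4$. For $\xi\in\{\pm1\}^{J\times k}$, the grammar first chooses $j\in\{1,\ldots,J\}$ uniformly. It then passes through non-terminals $a_{j,1}\ldots a_{j,k}$, emitting signs $y_1\ldots y_k$:
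$$p_\xi(j,y)=\frac1J\prod_{i=1}^k\frac{1+\gamma\xi_{j,i}y_i}2.$$
With constant features, the stated values of $D,H,\sigma,\nu$ are immediate.

Fix a distribution $q$, and let $\Xi=\{\xi:q\ge(1-\epsilon)p_\xi\}$. We claim that $|\Xi|\le2^{Jk}e^{-Jk/8}$. Suppose not.

Let $\Xi_j$ be the set of $j$'th rows of members of $\Xi$. Let $d_j(y)$ be the Hamming distance from $y$ to $\Xi_j$, and let $\bar d_j$ be its mean for uniform $y$. McDiarmid's inequality gives
$$|\Xi_j|/2^k=\Pr(d_j=0)\le e^{-2\bar d_j^{\,2}/k}.$$
Since $|\Xi|\le\prod_j|\Xi_j|$, the average of $\bar d_j^{\,2}$ over $j$ is at most $k^2/16$. So the average of $\bar d_j$ is at most $k/4$.

Now use Jensen's inequality, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With $j$ and $y$ uniform,
$$\sum_{j,y}\max_{\xi\in\Xi}p_\xi(j,y)=\mathbf E\big[(1+\gamma)^{k-d_j(y)}(1-\gamma)^{d_j(y)}\big]\ge e^{\gamma k/2-\gamma^2k}\ge e^{2\epsilon}.$$
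Then $q$ has mass at least $(1-\epsilon)e^{2\epsilon}>1$, a contradiction. This proves the claim.

Draw $\xi$ uniformly. Each $p_\xi$ has KL divergence at most $k\gamma^2$ from the uniform distribution. So the mutual information between $\xi$ and the sample is at most $Mk\gamma^2$. By the claim and Fano's inequality for lists, the success probability is at most
$$\frac{Mk\gamma^2+\log2}{Jk/8}.$$
If this is at least $1/2$ and $Jk\ge32$, then $Mk\gamma^2\ge Jk/32$, which is the stated bound. □

### 10.5 Proof of Theorem 5

In part 1, the bound on $M$ gives $8\eta\le\epsilon/\kappa_N\le s_0$. By lemma 2, theorem 1 and convexity, trees with $|t|\le N$ satisfy
$$p\le p^+\le p_{\epsilon/\kappa_N}\le(1-\epsilon)p+\epsilon\,p_{1/\kappa_N}\le(1+\epsilon)p.$$

For part 2, put $s=1/\kappa$, $Z=\sum_tp_s(t)$ and $p'=p_s/Z$. By lemma 1, $p'$ is an L-PCFG distribution and $1\le Z\le1+9WLs\le3/2$.

We check the two conditions for $p'$. Convexity gives $p_s-p\le(s/s_0)p_{s_0}$, and $s/s_0\le1/(cA^4)$. The exponential bound in lemma 1 gives $\sum_t|t|^2p_{s_0}(t)=O(A^4)$. Hence $\sum_t|t|^2p'(t)\le\nu^2+1\le4\nu^2$.

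Next, $|p'-p|\le(p_s-p)+(Z-1)p$, and $Z-1\le\frac32s/s_0$. So each $\Omega^a$ moves by at most
$$\sum_t|t|\,|p'(t)-p(t)|\le8Ls/s_0\le\sigma/2.$$

Since $\kappa<\kappa_N$, some tree with $|t|\le N$ has $p_s(t)>2p(t)$, and hence $p'(t)>\frac43p(t)$. No number is within relative error $1/10$ of both values. The estimator therefore distinguishes $p$ from $p'$, and the two laws of the sample must be at total variation distance at least $1/3$. But $p'\ge p/Z$, so this distance is at most $M(1-1/Z)\le9WLM/\kappa$. □
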